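# A SHARP PRESIMULATION THRESHOLD FOR THE CROSS-ENTROPY UPDATE ON WELL-SAMPLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An importance sampling estimator with learned parameters has a random relative error. We determine its asymptotic value for one cross-entropy update on a finite Markov chain, computed from $N$ pilot paths having the zero-variance law. The state space may grow, and cycles may have high probability. We assume that the pilot paths use each state and transition often enough, and that $N$ is at least of the order of the trace of an explicit matrix built from hitting probabilities. The Perron eigenvalue of this matrix is then a sharp threshold for $N$. Above it, the estimator has probabilistic bounded relative error, with an explicit asymptotic value. Below it, the variance is infinite with probability tending to one, although all transition probabilities are learned with vanishing relative error. For the critically loaded $M/M/1/b$ queue, with $N$ proportional to $b$, the threshold is $b/2$.

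## 1 INTRODUCTION

Importance sampling (IS) estimates a small probability by simulating under a different law and correcting with a likelihood ratio. For hitting probabilities of a Markov chain, there is another Markov chain that gives zero variance. The state-dependent *cross-entropy* (CE) method estimates its transition probabilities from the successful paths of a presimulation (de Boer and Nicola 2002, Ridder 2010). The user has to decide how many such paths to collect.

Tuffin and Ridder (2012) introduced *probabilistic bounded relative error* (P-BRE) to describe when learning has succeeded: the relative error, which depends on the presimulation, should stay bounded with any prescribed probability as the event becomes rarer. Their Proposition 3 gives P-BRE when the learned transition probabilities are within constant factors of the zero-variance ones, the state space is fixed, and cycles have vanishing probability. Their Proposition 5 applies this to CE for the $M/M/1/b$ queue with fixed $b$ and a sufficiently long presimulation.

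Other work also leaves the exact cost open. Ridder (2010) proposes a condition on the Kullback-Leibler distance, experiments with sample sizes proportional to the buffer size, and leaves conditions for bounded relative error to further research. Kollman et al. (1999) and Meester (2018) prove exponential convergence of a different adaptive scheme, for a fixed chain and sufficiently many replications. For Gaussian families in growing dimension, Beh, Shadmi, and Simatos (2023) and Beh, Morio, and Simatos (2025) obtain polynomial sample size requirements and a phase transition in their exponent. To our knowledge, neither the limit of the relative error nor the critical presimulation size has been identified for Markov chains.

We consider one CE update from $N$ successful paths. Under a sampling condition, (A1) below, our contributions are the following.

- We define a matrix $M$ from the hitting probabilities of the zero-variance chain, with Perron eigenvalue $\lambda$. If $\operatorname{tr}M=O(N)$, the moment of order $t>1$ of the learned estimator passes from infinite to finite at $N\sim t(t-1)\lambda/2$. Above this size we compute it asymptotically (Proposition 1).
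- If the zero-variance chain visits each of its states with probability bounded away from zero, we characterize weak P-BRE. It holds if and only if the number of free parameters is $O(N)$ and $\limsup\lambda/N<1$ (Proposition 2).
- For birth-death chains on $\{0,\dots,b\}$ with $N$ proportional to $b$, the formula becomes a determinant. Any $N\sim\gamma b$ with $\gamma>1$ suffices, and the constant 1 cannot be lowered. For the critically loaded $M/M/1/b$ queue the exact condition is $\gamma>1/2$, and the limit is expressed through the Anderson-Darling distribution (Propositions 3 and 4).

Section 2 sets out the model and the assumptions. Section 3 analyzes the errors in the learned transition probabilities, and Section 4 derives the threshold. Sections 5 and 6 treat birth-death chains and the $M/M/1/b$ queue.

## 2 THE CROSS-ENTROPY UPDATE AND ITS RELATIVE MOMENTS

Consider a finite absorbing Markov chain with nominal transition matrix $\overline\theta$, an absorbing target set $B$, and an initial state $o\notin B$. Let $\mu_x$ be the probability of reaching $B$ from $x$. We want to estimate $\mu=\mu_o>0$. The zero-variance chain has transition probabilities
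$$\theta_{yz}=\overline\theta_{yz}\,\mu_z/\mu_y ,$$
and its path law is the nominal law conditioned on reaching $B$. Let $U$ be the set of states outside $B$ that it can visit from $o$.

Take $N$ independent paths of the zero-variance chain. These can be the successful paths of a presimulation under $\overline\theta$. If they contain $n_{yz}$ transitions $y\to z$ in total, the CE update is
$$\widehat\theta_{yz}=n_{yz}/n_y,\qquad n_y=\sum_z n_{yz}. \tag{1}$$
This is estimator (11) of Tuffin and Ridder (2012), written for a general chain.

When $\widehat\theta$ has the same support as $\theta$, the single-run IS estimator $Z$ is unbiased. It equals $\mu$ times the product of the ratios $\theta_{yz}/\widehat\theta_{yz}$ along a path simulated under $\widehat\theta$. Its *relative moments* and relative error are
$$R_t=\mathbb E_{\widehat\theta}[Z^t]/\mu^t\quad(t>1),\qquad \mathrm{RE}^2=R_2-1 .$$
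If some transition of $\theta$ was never observed, we set $R_t=\infty$. These quantities are random under the law $\overline{\mathbb P}$ of the presimulation.

The chain, its state space and $N$ all depend on a rarity parameter $\varepsilon$, and limits are taken as $\varepsilon\to0$. We write $o_P(1)$ for convergence to zero in $\overline{\mathbb P}$-probability, and "w.h.p." for "with $\overline{\mathbb P}$-probability tending to one". We use the asymptotic form of the weak property of Tuffin and Ridder (2012).

**Definition 1** The estimators have *weak P-BRE* if for every $\alpha\in(0,1)$ there is a $K<\infty$ such that $\liminf\overline{\mathbb P}(\mathrm{RE}\le K)>\alpha$.

Each of their three properties implies this one, so our negative results apply to all three.

For $x,y\in U$, let $G(x,y)$ be the expected number of visits to $y$ of the zero-variance chain started at $x$, time zero included. The probability of at least one visit is $h(x,y)=G(x,y)/G(y,y)$. Put $g_y=G(o,y)$ and $h_y=h(o,y)$. Let $d_y+1$ be the number of states $z$ with $\theta_{yz}>0$. There are $d=\sum_{y\in U}d_y$ free parameters and $\ell=d+|U|$ transitions. We assume $d\ge1$ and write $U_+=\{y\in U:d_y\ge1\}$.

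**Definition 2** The matrix $M$ on $U\times U$ is given by
$$M(x,y)=\frac{d_y\,G(x,y)}{g_y}=\frac{d_y\,h(x,y)}{h_y},$$
and $\lambda$ is its Perron eigenvalue.

Informally, row $y$ is estimated from about $Ng_y$ observations, so its chi-square error is of order $d_y/(Ng_y)$. A path from $x$ incurs that error $G(x,y)$ times on average, for a total of $M(x,y)/N$.

We use two assumptions.

**(A1)** Uniformly over $y\in U_+$ and $z$ with $\theta_{yz}>0$,
$$\frac{Ng_y\theta_{yz}}{\log\ell}\to\infty\qquad\text{and}\qquad\frac{Nh_y}{d_y\log\ell}\to\infty .$$

**(A2)** $\operatorname{tr}M=\sum_y d_y/h_y=O(N)$.

In (A1), $Ng_y\theta_{yz}$ is the expected number of observed transitions $y\to z$, and $Nh_y$ is the expected number of pilot paths through $y$. Neither assumption requires cycles to be unlikely or paths to be short.

## 3 ERRORS IN THE LEARNED TRANSITION PROBABILITIES

Functions on $U$ are multiplied pointwise and are extended by zero on $B$ when a transition matrix is applied to them. The norm $\|\cdot\|$ is the maximum over $U$. The letter $C$ denotes constants that do not depend on $\varepsilon$. For $\theta_{yz}>0$ define
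$$r_{yz}=\frac{\widehat\theta_{yz}}{\theta_{yz}}-1,\qquad r_*=\max_{y,z}|r_{yz}|,\qquad \chi_y=\sum_z\theta_{yz}r_{yz}^2,\qquad V_y=\frac{d_y}{Ng_y}.$$
Thus $G(V\varphi)=M\varphi/N$ for any function $\varphi$. Since $M(x,y)\le M(y,y)$, (A2) implies $\|GV\|=O(1)$.

We need two standard tools. The first is Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Section 2.8). If the $X_i$ are independent and $\sum_i\mathbb E|X_i|^k\le k!\,vc^{k-2}/2$ for all $k\ge2$, then
$$\mathbb P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2(v+cs)}\Big). \tag{2}$$
By Doob's inequality, the same bound holds for the largest absolute partial sum.

For the second, let $\Gamma f=\theta(f^2)-(\theta f)^2$ be the one-step variance of $f$. With $k=(I-\theta)f$, we have $\Gamma f=-(I-\theta)(f^2)+2fk-k^2$. Applying $G$ gives the energy inequality
$$\|G\,\Gamma f\|\le2\|f\|\,\big\|G|(I-\theta)f|\big\|. \tag{3}$$
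It holds equally for any other transition matrix with the same support as $\theta$, with its own $G$ and $\Gamma$.

**Lemma 1** Assume (A1).

1. We have $r_*=o_P(1)$. In particular, $Z$ is unbiased w.h.p.
2. The Kullback-Leibler distance satisfies $\mathscr D(\mathbb P_\theta,\mathbb P_{\widehat\theta})=d/(2N)+(1+d/N)\,o_P(1)$.
3. Suppose that $\|GV\|=O(1)$. Let $\varphi:U\to[0,1]$ be deterministic, possibly depending on $\varepsilon$, and let $\psi=G(V\varphi)$. Then
$$\|G(\chi\varphi)-\psi\|=o_P(1),\qquad \|G(\widehat\theta-\theta)\psi\|=o_P(1).$$

*Proof.* Put $\beta=\max_y d_y/(Nh_y)$, so that $\beta\log\ell\to0$. Fix $\eta\in(0,1/4)$. The constants below do not depend on $\eta$.

*Step 1: independent rows.* We use the classical construction described in Billingsley (1961). Attach to each $y$ an infinite list of independent successors with law $\theta_{y\cdot}$, independently for different $y$. Generate the $N$ paths by reading the next unused entry at each visit. Let $S_{yz}(n)$ be the number of entries equal to $z$ among the first $n$ in list $y$, minus $n\theta_{yz}$. Then
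$$\widehat\theta_{yz}-\theta_{yz}=S_{yz}(n_y)/n_y .$$

For $y\in U_+$, put $m_y=Ng_y$ and $k_y=\lfloor m_y\rfloor$. A path visits $y$ with probability $h_y$, and then does so a geometric number of times with mean $G(y,y)$. Its number of visits divided by $G(y,y)$ therefore has $k$-th moment at most $k!\,h_y$. By (2), (A1) and a union bound, w.h.p.
$$|n_y-k_y|\le\eta m_y\quad\text{for all }y\in U_+. \tag{4}$$

Let $\sigma_{yz}^2=m_y\theta_{yz}(1-\theta_{yz})$. This is at least $m_y/2$ times the smallest positive entry of row $y$, so $\sigma_{yz}^2/\log\ell\to\infty$ uniformly. Define
$$X_{yz}=\frac{|S_{yz}(k_y)|}{\sigma_{yz}}\wedge\eta\sigma_{yz},\qquad
Y_{yz}=\Big(\max_{|n-k_y|\le\eta m_y}\frac{|S_{yz}(n)-S_{yz}(k_y)|}{\sigma_{yz}\sqrt\eta}\Big)\wedge\eta\sigma_{yz}.$$
By (2) and its maximal form, each of these variables is at least $s$ with probability at most $4e^{-s^2/4}$. Hence w.h.p. (4) holds and no truncation is active. Call this event $E$.

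On $E$, for small $\varepsilon$, we have $n_y\ge m_y/2$, and so
$$|r_{yz}|\le\frac{2\eta\sigma_{yz}^2}{n_y\theta_{yz}}\le4\eta\qquad(y\in U_+).$$
All transitions out of $U_+$ are thus observed. It follows that every state of $U$ is visited, and the rows with $d_y=0$ are exact. Since $\eta$ is arbitrary, part 1 follows. Sums over $y$ may now be restricted to $U_+$.

*Step 2: quadratic terms.* Set
$$\xi_y=\frac1{d_y}\sum_z(1-\theta_{yz})X_{yz}^2,\qquad \zeta_y=\frac1{d_y}\sum_z(1-\theta_{yz})Y_{yz}^2 ,$$
where $z$ ranges over the support of row $y$. These are convex combinations, so their $k$-th moments are at most $k!\,C^k$. The pairs $(\xi_y,\zeta_y)$ are independent. Before truncation, $X_{yz}$ has second moment $k_y/m_y\to1$ and bounded fourth moment. Hence $\overline{\mathbb E}\xi_y\to1$ uniformly.

For a vector $q$, write $|q|_y^2=\sum_zq_z^2/\theta_{yz}$. Let
$$e_y=S_{y\cdot}(k_y)/m_y,\qquad D_y=|\widehat\theta_{y\cdot}-\theta_{y\cdot}-e_y|_y^2 .$$
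On $E$ we have $|e_y|_y^2=V_y\xi_y$. The identity
$$\widehat\theta_{y\cdot}-\theta_{y\cdot}-e_y=\Big(\frac{m_y}{n_y}-1\Big)e_y+\frac{S_{y\cdot}(n_y)-S_{y\cdot}(k_y)}{n_y}$$
then gives
$$D_y\le C\eta V_y(\xi_y+\zeta_y),\qquad |\chi_y-V_y\xi_y|\le D_y+2\sqrt{D_yV_y\xi_y}. \tag{5}$$

Consider at most $2\ell$ deterministic nonnegative weight vectors $(a_y)$, each satisfying $a_yV_y\le\beta$ and $\sum_ya_yV_y\le C$. Inequality (2) applies to $\sum a_yV_y\xi_y$ and $\sum a_yV_y\zeta_y$ with $v,c\le C\beta$. Since $\beta\log\ell\to0$, all these sums are simultaneously within $o_P(1)$ of their means. By (5) and Cauchy-Schwarz, w.h.p. all the weight vectors satisfy
$$\sum_ya_yD_y\le C\eta,\qquad \Big|\sum_ya_y(\chi_y-V_y)\Big|\le C\sqrt\eta. \tag{6}$$

Since $\sum_z\theta_{yz}r_{yz}=0$, Taylor's formula gives
$$\mathscr D(\mathbb P_\theta,\mathbb P_{\widehat\theta})=-\sum_yg_y\sum_z\theta_{yz}\log(1+r_{yz})=\frac{1+O(r_*)}2\sum_yg_y\chi_y .$$
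Part 2 follows from (6) with $a_y=g_y/(1+d/N)$. The first claim of part 3 follows with $a_y=G(x,y)\varphi_y$, for $x\in U$.

*Step 3: linear terms.* We have $\|\psi\|\le C$, and $\|G\Gamma\psi\|\le C$ by (3). The vector defining $D_y$ has sum zero, so
$$|(\widehat\theta-\theta)\psi(y)-e_y\cdot\psi|\le\sqrt{D_y\,\Gamma\psi(y)}.$$
By Cauchy-Schwarz and (6) with $a_y=G(x,y)$, the value $G(\widehat\theta-\theta)\psi(x)$ is w.h.p. within $C\sqrt\eta$ of $\sum_yG(x,y)\,e_y\cdot\psi$, for all $x$.

The latter is a sum of independent centered terms, one for each of the first $k_y$ entries of each list. Because $G(x,y)/m_y\le\beta$, each term is at most $C\beta$ in absolute value, and the total variance is at most $\beta\,G\Gamma\psi(x)\le C\beta$. Inequality (2) and a union bound over $x$ complete the proof. $\square$

Now fix $t>1$ and put
$$\kappa=\frac{t(t-1)}{2N}.$$
We work on the event $r_*\le1/2$, and constants may depend on $t$. The moment $R_t$ is the sum, over paths from $o$ to $B$, of the products of the weights $\theta_{yz}(1+r_{yz})^{1-t}$. Normalize these weights by writing
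$$\theta_{yz}(1+r_{yz})^{1-t}=\frac{\widetilde\theta_{yz}}{1-W_y},$$
where $\widetilde\theta$ is a transition matrix. Jensen's inequality gives $0\le W_y<1$, and Taylor's formula gives
$$W_y=(1+O(r_*))\,N\kappa\,\chi_y,\qquad \frac{\widetilde\theta_{yz}}{\theta_{yz}}=1-(t-1)r_{yz}+O(r_{yz}^2+\chi_y). \tag{7}$$

Let $\widetilde G$ be the matrix of expected visits for $\widetilde\theta$, and define $Hf=\widetilde G(Wf)$. Let $v(x)$ be the above path sum started at $x$, and let $T$ be the hitting time of $B$. Expanding each $(1-W)^{-1}$ as a geometric series and using the Markov property gives
$$v(x)=\mathbb E_{\widetilde\theta}\Big[\prod_{j<T}(1-W_{X_j})^{-1}\,\Big|\,X_0=x\Big]=\sum_{n\ge0}H^n\mathbf 1(x),\qquad R_t=v(o). \tag{8}$$
This identity holds in $[0,\infty]$. It is a discrete form of Kac's moment formula (Fitzsimmons and Pitman 1999).

We would like to replace $H$ by $\kappa M$. The bound $r_*=o_P(1)$ is not enough for this, because the differences between $\widetilde\theta$ and $\theta$ accumulate along long paths. We add a corrector to the test function, an idea borrowed from homogenization (see Evans 1989), and control it with (3).

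**Lemma 2** Assume (A1) and $\|GV\|=O(1)$. For deterministic $\varphi:U\to[0,1]$, possibly depending on $\varepsilon$,
$$\|H\varphi-\kappa M\varphi\|=o_P(1).$$

*Proof.* Put $\Delta=\widetilde\theta-\theta$ and
$$L=\|\widetilde G(\chi+V)\|<\infty,\qquad \mathcal E(f)=\big\|\widetilde G|\Delta f|\big\| .$$
By (7), $\sum_z\Delta_{yz}^2/\widetilde\theta_{yz}\le C\chi_y$. The rows of $\Delta$ sum to zero, so $|\Delta f|^2\le C\chi\,\widetilde\Gamma f$, where $\widetilde\Gamma$ is the one-step variance under $\widetilde\theta$. Cauchy-Schwarz, inequality (3) for $\widetilde\theta$, and $I-\widetilde\theta=I-\theta-\Delta$ yield
$$\mathcal E(f)^2\le CL\|f\|\Big(\big\|\widetilde G|(I-\theta)f|\big\|+\mathcal E(f)\Big).$$
Solving this quadratic inequality shows that
$$\|f\|\le C\ \text{ and }\ \big\|\widetilde G|(I-\theta)f|\big\|\le CL\quad\Longrightarrow\quad\mathcal E(f)\le C'L\sqrt{\|f\|}. \tag{9}$$

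Let $\psi=G(V\varphi)$, and let $q$ be either $\chi\varphi$ or $V\varphi$. Define the corrector
$$w=G(q-V\varphi+\Delta\psi).$$
The matrix $\Delta+(t-1)(\widehat\theta-\theta)$ has zero row sums. By (7), its row $y$ has $|\cdot|_y$-norm at most $Cr_*\sqrt{\chi_y}$. Consequently,
$$\|G\Delta\psi\|\le(t-1)\|G(\widehat\theta-\theta)\psi\|+Cr_*\sqrt{\|G\chi\|\,\|G\Gamma\psi\|}.$$
Lemma 1 and (3) now give $\|w\|=o_P(1)$.

Since $(I-\theta)\psi=V\varphi$, (9) gives $\mathcal E(\psi)\le CL$. Since $|(I-\theta)w|\le\chi+V+|\Delta\psi|$, a second application gives $\mathcal E(w)\le CL\sqrt{\|w\|}$ w.h.p. Direct substitution shows that $(I-\widetilde\theta)(\psi+w)=q-\Delta w$. Therefore
$$\|\widetilde Gq-\psi\|\le\|w\|+\mathcal E(w)\le(1+L)\,o_P(1). \tag{10}$$

Apply (10) with $\varphi=\mathbf 1$ and both choices of $q$. This gives $L\le2\|GV\|+(1+L)o_P(1)$, so $L\le C$ w.h.p. For general $\varphi$, (10) then gives $\|\widetilde G(\chi\varphi)-M\varphi/N\|=o_P(1)$. The first relation in (7) finishes the proof. $\square$

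## 4 NECESSARY AND SUFFICIENT CONDITIONS FOR P-BRE

The error in Lemma 2 is additive, whereas a Perron vector can have very small entries. Assumption (A2) allows us to discard those entries.

**Lemma 3** Let $A$ be a matrix with $0\le A(x,y)\le A(y,y)$ and $\operatorname{tr}A\le C_0$. Let $\delta>0$, $J=\lceil2C_0/\delta\rceil$ and $\eta_0=2^{-J}$. For every $f:U\to[0,1]$ there is an $\eta\in[\eta_0,1/2]$ such that $f_\eta=f\,I\{f>\eta\}$ satisfies
$$Af_\eta\ge Af-\delta\eta .$$

*Proof.* Summing a geometric series for each $y$ gives
$$\sum_{j=1}^J2^j\sum_{y:\,f(y)\le2^{-j}}A(y,y)f(y)\le2C_0 .$$
One of the $J$ terms is at most $\delta$. Take $\eta=2^{-j}$ for that term and use $A(x,y)\le A(y,y)$. $\square$

We can now state the main result.

**Proposition 1** Assume (A1). Fix $t>1$, and let $\kappa=t(t-1)/(2N)$ and $u=\sum_{n\ge0}(\kappa M)^n\mathbf 1$.

1. If $\|u\|=O(1)$, then $R_t=u(o)+o_P(1)$.
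2. If (A2) holds and $\limsup\kappa\lambda<1$, then $\|u\|=O(1)$. Hence
$$R_t=\big[(I-\kappa M)^{-1}\mathbf 1\big](o)+o_P(1).$$
3. If (A2) holds and $\liminf\kappa\lambda>1$, then w.h.p. the estimator is unbiased and $R_t=\infty$.

*Proof.* Write $A=\kappa M$.

For part 1, $A\mathbf 1\le u$ implies $\|GV\|=O(1)$. We have $u-Au=\mathbf 1$, so Lemma 2 applied to $u/\|u\|$ gives
$$(1-\omega)\mathbf 1\le u-Hu\le(1+\omega)\mathbf 1,\qquad\omega=o_P(1).$$
When $\omega<1$, the positive vector $u$ satisfies $Hu<u$ in every coordinate, so $H$ has spectral radius less than one. Applying the nonnegative matrix $(I-H)^{-1}$ and using (8), we obtain $(1-\omega)v\le u\le(1+\omega)v$. This proves part 1.

For part 2, choose $\delta>0$ such that $\kappa\lambda\le1-3\delta$ for small $\varepsilon$. Then $u$ is finite. Apply Lemma 3 to $f=u/\|u\|$, for which $Af=f-1/\|u\|$. Suppose that $\|u\|\ge1/(\delta\eta_0)$. On the nonempty set $\{f>\eta\}$ we would have
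$$Af_\eta\ge f-2\delta\eta\ge(1-2\delta)f_\eta .$$
Elsewhere $Af_\eta\ge0=f_\eta$. This forces $\kappa\lambda\ge1-2\delta$, a contradiction. Thus $\|u\|<1/(\delta\eta_0)$, and by (A2) we can take $\eta_0$ independent of $\varepsilon$.

For part 3, choose $\delta>0$ such that $\kappa\lambda\ge1+2\delta$ for small $\varepsilon$. Apply Lemma 3 to a nonnegative Perron vector $f$ with $\|f\|=1$. On $\{f>\eta\}$,
$$Af_\eta\ge(1+2\delta)f-\delta\eta\ge f_\eta+\delta\eta_0 .$$
The function $f_\eta$ is deterministic, so Lemma 2 shows that w.h.p. $Hf_\eta\ge f_\eta$ on all of $U$. Then $H^n\mathbf 1\ge f_\eta$ for every $n$, and (8) gives $v(x)=\infty$ at any $x$ with $f(x)=1$. Some path from $o$ to $x$ has positive weight, so $v(o)=\infty$. Unbiasedness follows from Lemma 1. $\square$

For the variance we have $t=2$ and $\kappa=1/N$, so the threshold is $N\sim\lambda$. When no state is rarely visited, we can also settle the boundary case and dispense with (A2).

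**Proposition 2** Assume (A1), and suppose that $h_y\ge h_{\min}>0$ for all $y\in U$ and all $\varepsilon$. Then the CE estimators have weak P-BRE if and only if
$$d=O(N)\qquad\text{and}\qquad\limsup\lambda/N<1 .$$

*Proof.* The Perron eigenvalue is at most the largest row sum, so $\lambda\le\operatorname{tr}M\le d/h_{\min}$. In particular $d=O(N)$ implies (A2), and sufficiency follows from Proposition 1.

For necessity, Jensen's inequality gives $R_2\ge\exp\mathscr D(\mathbb P_\theta,\mathbb P_{\widehat\theta})$. By Lemma 1, weak P-BRE therefore requires $d=O(N)$.

Suppose now that $d=O(N)$ and that $\lambda/N\to\Lambda\in[1,\infty)$ along a sequence. Take $t>1$ with $t(t-1)\Lambda/2<1$, which implies $t<2$. Lyapunov's inequality and Proposition 1 give
$$R_2\ge R_t^{2/t}\ge R_t=u(o)+o_P(1).$$
Since $M(o,y)=d_y\ge h_{\min}M(x,y)$ for all $x$, we have $u(o)-1\ge h_{\min}(\|u\|-1)$. Moreover, $\|u\|$ is the largest row sum of $(I-\kappa M)^{-1}$, so $\|u\|\ge1/(1-\kappa\lambda)$. Letting $t(t-1)\Lambda/2$ increase to 1 shows that $R_2\to\infty$ in probability along the sequence. $\square$

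**Remark 1** For a fixed state space, (A1) implies $\operatorname{tr}M=o(N)$. Proposition 1 then gives $\mathrm{RE}\to0$ in probability, whatever the cycle probabilities. Under (A1), the threshold can only be seen when the state space grows.

## 5 BIRTH-DEATH CHAINS

Consider a chain on $\{0,\dots,b\}$ that moves from each interior state to its two neighbors with positive, state-dependent probabilities summing to one. States $0$ and $b$ are absorbing, $o=1$ and $B=\{b\}$. We let $b\to\infty$.

The zero-variance chain visits every interior state and never moves from 1 to 0. Hence $h_y=1$, $d_1=0$, and $d_y=1$ for $2\le y\le b-1$. Define
$$\tau_x=\log\frac{\mu_x}{1-\mu_x}\quad(1\le x\le b-1),\qquad \Sigma(x,y)=e^{-|\tau_x-\tau_y|/2}\quad(2\le x,y\le b-1).$$
The matrix $\Sigma$ is the covariance matrix of an Ornstein-Uhlenbeck process at the times $\tau_x$. It is therefore positive semidefinite, with trace $b-2$.

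**Proposition 3** Suppose that the increments $\tau_y-\tau_{y-1}$, $2\le y\le b-1$, are uniformly bounded, and that $N/b\to\gamma\in(0,\infty)$.

1. The largest eigenvalue of $\Sigma$ is $\lambda$. If $\limsup\kappa\lambda<1$, then
$$R_t=\frac1{\det(I-\kappa\Sigma)}+o_P(1). \tag{11}$$
In particular, $\gamma>1$ always gives weak P-BRE.
2. Suppose also that $\Sigma(\lceil bx\rceil,\lceil by\rceil)\to k(x,y)$ almost everywhere on $(0,1)^2$. Let $\nu_1\ge\nu_2\ge\dots\ge0$ be the eigenvalues of the kernel $k$ on $L^2(0,1)$, and put $c=t(t-1)/(2\gamma)$. If $c\nu_1>1$, then $R_t=\infty$ w.h.p. If $c\nu_1<1$, then
$$R_t\to e^{c}\prod_{j\ge1}\frac{e^{-c\nu_j}}{1-c\nu_j}\quad\text{in probability}. \tag{12}$$
Weak P-BRE holds if and only if $\gamma>\nu_1$.

*Proof.* For $x\le y$ we have $h(x,y)=1$. For $x>y$, the nominal probability of reaching $y$ from $x$ is $(1-\mu_x)/(1-\mu_y)$. Multiplying by $\mu_y/\mu_x$ gives $h(x,y)=e^{\tau_y-\tau_x}$.

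Every successful path uses each upward transition. For $y\ge2$, it uses $y\to y-1$ with probability $h(y,y-1)$, which is bounded away from zero. Since $N$ is of order $b$, (A1) and (A2) hold.

The first column of $M$ is zero. Its restriction $M'$ to $\{2,\dots,b-1\}$ satisfies
$$M'(x,y)=e^{-\tau_x/2}\,\Sigma(x,y)\,e^{\tau_y/2}.$$
So $M'$ is similar to $\Sigma$, and $\lambda\le b-2$ is the largest eigenvalue of $\Sigma$.

The first two rows of $M$ agree, so $u(1)=u(2)$. By Cramer's rule, $u(2)\det(I-\kappa M')$ is the determinant of $I-\kappa M'$ with its first column replaced by ones. Add $\kappa$ times that column to each of the others. Their entries become $I\{x=y\}+\kappa(1-h(x,y))$, so the resulting matrix is lower triangular with unit diagonal. Thus $u(1)=1/\det(I-\kappa\Sigma)$, and Proposition 1 gives part 1.

For part 2, extend $\Sigma$ by zero to the indices $1$ and $b$. The kernels are bounded, so they converge in $L^2$, and the associated operators converge in norm. The ordered eigenvalues $\lambda_j$ of $\Sigma$ therefore satisfy $\lambda_j/b\to\nu_j$. If $c\nu_1<1$, write
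$$-\log\det(I-\kappa\Sigma)=\kappa(b-2)-\sum_j\big[\log(1-\kappa\lambda_j)+\kappa\lambda_j\big].$$
Since $0\le\lambda_j\le b/j$, the $j$-th summand is $O(j^{-2})$ uniformly for large $b$. Dominated convergence gives (12). The other claims follow from Propositions 1 and 2. $\square$

Determinants such as (11) are familiar from the isomorphism theorems that relate local times to squared Gaussian processes (Marcus and Rosen 2006). The next example shows that the constant 1 in part 1 is the best possible, even for exponentially rare events.

**Example 1** Consider the Erlang loss system with $b$ servers and offered load $\varrho b$, where $0<\varrho<1/e$. Its jump chain has $\overline\theta_{y,y+1}=\varrho b/(\varrho b+y)$, and
$$\mu_x=\frac{\sum_{j=0}^{x-1}w_j}{\sum_{j=0}^{b-1}w_j},\qquad w_j=\frac{j!}{(\varrho b)^j}.$$
The sequence $(w_j)$ is log-convex, and Stirling's formula gives $b^{-1}\log w_{\lceil bx\rceil}\to x\log(x/(e\varrho))$. In particular, $\mu_1$ is exponentially small in $b$.

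For fixed $x<e\varrho$,
$$\sum_{1\le j\le\lceil bx\rceil}w_j\le w_1+b\max(w_2,w_{\lceil bx\rceil})\to0,$$
so $\tau_{\lceil bx\rceil}-\tau_1\to0$.

For fixed $x\in(e\varrho,1)$, take $j\ge bx$. Since $w_i\ge2w_{i-1}$ for $i\ge2\varrho b$, we have $\sum_{i<j}w_i\le2+w_j\le2w_j$ for large $b$. The increments of $\tau$ beyond $bx$ are therefore at least $\log(3/2)$, and $1-\mu_{b-1}\ge1/3$. Together with $\mu_{y-1}/\mu_y\ge\overline\theta_{y-1,y}\ge\varrho/(1+\varrho)$, the last inequality shows that all increments are bounded above.

Proposition 3 thus applies, with $k$ the indicator of $(0,e\varrho)^2$. Its only nonzero eigenvalue is $e\varrho$. The variance is infinite w.h.p. for $\gamma<e\varrho$, while for $\gamma>e\varrho$,
$$1+\mathrm{RE}^2\to\frac{\exp\big((1-e\varrho)/\gamma\big)}{1-e\varrho/\gamma}\quad\text{in probability}.$$
The threshold $e\varrho$ approaches 1 as $\varrho\uparrow1/e$. $\square$

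## 6 THE $M/M/1/b$ QUEUE

Let $\overline\theta_{y,y+1}=p$ and $\overline\theta_{y,y-1}=1-p$, where $p\in[p_0,1/2]$ may depend on $b$ and $p_0>0$ is fixed. The presimulation may also use the measure that exchanges $p$ and $1-p$, as in Section 6.1 of Tuffin and Ridder (2012). Under that measure all successful paths have the same likelihood ratio. They therefore have the zero-variance law, and the weighted CE update reduces to (1).

### 6.1 The Threshold as a Function of the Load

**Proposition 4** Suppose that $b\log((1-p)/p)\to a\in[0,\infty]$ and $N/b\to\gamma\in(0,\infty)$. Then weak P-BRE holds if and only if $\gamma>\nu(a)$, where $\nu$ is nonincreasing, positive for finite $a$, and satisfies $\nu(0)=1/2$ and $\nu(\infty)=0$.

In the critical case $a=0$, put $c=t(t-1)/(2\gamma)$. If $c>2$, then $R_t=\infty$ w.h.p. If $c<2$, then
$$R_t\to\prod_{j\ge1}\Big(1-\frac c{j(j+1)}\Big)^{-1}=\frac{-\pi c}{\cos\big(\frac\pi2\sqrt{1+4c}\big)}\quad\text{in probability}. \tag{13}$$

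*Proof.* For $y\ge2$ we have $h(y,y-1)\ge(1-p)\mu_{y-1}/\mu_y\ge p(1-p)$, so the increments of $\tau$ are bounded. With $\rho=(1-p)/p$, the gambler's ruin formula gives $\mu_x=(\rho^x-1)/(\rho^b-1)$, read as $x/b$ when $\rho=1$.

If $a=\infty$, each increment of $\tau$ is at least $\log\rho$. The limiting kernel is zero almost everywhere, so $\nu(\infty)=0$.

If $a<\infty$, the limiting kernel is $k_a(x,y)=e^{-|\tau(x)-\tau(y)|/2}$, where
$$\tau(x)=\log\frac{e^{ax}-1}{e^a-e^{ax}},\qquad \tau'(x)=\frac a2\Big(\coth\frac{ax}2+\coth\frac{a(1-x)}2\Big).$$
At $a=0$ these formulas are read as limits, so that $\tau(x)=\log(x/(1-x))$. The derivative increases with $a$, so the positive kernel $k_a$ decreases with $a$. Its largest eigenvalue $\nu(a)$ is thus positive and nonincreasing.

Finally,
$$k_0(x,y)=\frac{\min(x,y)-xy}{\sqrt{x(1-x)y(1-y)}}.$$
Anderson and Darling (1952) showed that this kernel has eigenvalues $1/(j(j+1))$, $j\ge1$, and evaluated the product in (13). These eigenvalues sum to one, so the exponential factors in (12) cancel. Proposition 3 gives all the claims. $\square$

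The limit (13) is the square of the moment generating function of the Anderson-Darling distribution at $c/2$. For instance, $N=b$ gives $1+\mathrm{RE}^2\to3.37$ to two decimals. The second, third and fourth moments become finite at $N\sim b/2$, $3b/2$ and $3b$, respectively. The last two matter for normal approximation bounds and for estimating the variance (L'Ecuyer et al. 2010).

### 6.2 Consequences for Earlier Sufficient Conditions

Take $p=1/2$, so that $\mu=1/b$, and let $N\sim\gamma b$ with $0<\gamma<1/2$. Lemma 1 and Proposition 4 give
$$\max_{y,z}\Big|\frac{\widehat\theta_{yz}}{\theta_{yz}}-1\Big|=o_P(1),\qquad \mathscr D(\mathbb P_\theta,\mathbb P_{\widehat\theta})=\frac1{2\gamma}+o_P(1),\qquad \overline{\mathbb P}(\mathrm{RE}=\infty)\to1 .$$

The closeness condition in Proposition 3 of Tuffin and Ridder (2012) therefore holds w.h.p., with constants arbitrarily near 1, and yet P-BRE fails. Their assumptions on the state space and on cycles, which this queue violates, cannot both be dropped, even for parameters produced by CE.

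Theorem 1 of Ridder (2010) states that a Kullback-Leibler distance bounded above and away from zero implies asymptotic optimality. Here a typical CE output satisfies that hypothesis and has infinite variance, so the statement needs an additional assumption.

**Remark 2** Our results concern moments after a single update from zero-variance pilot paths. They do not cover updates with unequal likelihood ratios. Also, infinite variance does not by itself prevent the sample mean from being accurate in probability; see Chatterjee and Diaconis (2018) and Bai et al. (2021). What is lost below the threshold is P-BRE, and with it the variance-based justification of the usual confidence interval.
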